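\documentclass{amsart}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{enumerate}
\usepackage{dsfont}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\voi}{VoI}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Cov}{\mathsf{cov}}
\DeclareMathOperator{\ProbM}{\mathsf{P}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title[Value of Information in Nonlinear Feedback Control]{Value of Information in Nonlinear Feedback Control: Asymptotic Global~Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the rate-regulation tradeoff, to leading order at high packet rates, for nonlinear partially observed diffusions with several sensors, each equipped with its own event trigger. The process is control affine with smooth bounded coefficients, the sensor noises are independent, the horizon is finite, and the input has a quadratic cost and a sufficiently large bound. Packets have unrestricted content and are broadcast without loss or delay. We assume no convexity, no uniqueness of the optimal control, no finite-dimensional filter, and no regularity of a value function. We prove that the least excess regulation cost achievable with $R$ packets on average is $\Sigma^2/R + o(1/R)$, where $\Sigma$ is an explicit functional of an optimal controller designed without the network. The bound holds for all causal policies, including those that signal through silence. It is attained by emulating that controller, with each sensor transmitting when a closed-form value of information becomes nonnegative and at rare synchronization times. Besides, when $\Sigma>0$, we prove that event triggering improves on the best policy with prescheduled transmission times by an asymptotic factor of at most three, and of exactly three if the input is scalar or all sensors are scalar.

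\smallskip
\noindent \textbf{Keywords.}
decentralized event triggers, globally optimal solutions, networked control systems, nonlinear output feedback, rate-regulation tradeoff, value of information.
\end{abstract}

\maketitle

\section{Introduction}
The rate-regulation tradeoff asks how well a process can be regulated with a given number of data packets when the event trigger and the controller are designed jointly. Soleymani, Baras, Hirche, and Johansson~\cite{global} studied this question for a Gauss--Markov process with a single event trigger. Their answer has three parts: the controller can be designed as if there were no network, it can ignore what the absence of packets reveals, and a packet should be sent when its value of information~\cite{voi} becomes nonnegative. They proposed extending this framework to more complex systems.

The question behind that proposal is whether these statements are principles of networked control or features of the linear model. For a nonlinear process, the conditional distribution of the state is in general infinite dimensional, and the input affects the quality of future observations. With several event triggers, no decision maker knows what all the others know. Our goal is to show that all three statements nevertheless hold to leading order when packets are cheap, and to compute the resulting performance bound.

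\subsection{Related Work}
A first group of studies concerns linear processes. {\AA}str{\"o}m and Bernhardsson~\cite{astrom} found that threshold sampling of a scalar integrator gives one third of the variance of periodic sampling at the same rate. Hajek~\emph{et~al.}~\cite{hajek}, Lipsa and Martins~\cite{lipsa}, and Nayyar~\emph{et~al.}~\cite{nayyar} used majorization to prove the joint optimality of symmetric policies for scalar or isotropic processes, and Guo and Kostina~\cite{guo} treated a class of scalar processes in continuous time. Henningsson~\cite{henningsson} and Andr\'en~\emph{et~al.}~\cite{andren} solved the multi-dimensional integrator problem for a fixed reset structure, and obtained an ellipsoidal threshold from a quartic value function. We use their solution.

A second group concerns nonlinear processes. The usual method is emulation~\cite{tabuada, postoyan}, where a controller is designed first and a trigger is then chosen to preserve stability. This method does not compare the result with the best joint design. Recently, Bozkurt~\emph{et~al.}~\cite{bozkurt} bounded the loss of certainty-equivalent control under a fixed threshold trigger, Aggarwal~\emph{et~al.}~\cite{aggarwal} learned schedulers and estimators that exploit silence, and Atay~\emph{et~al.}~\cite{atay} related the bit rate required for nonlinear control to a minimization of directed information.

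The asymptotic results closest to ours come from mathematical finance. Fukasawa~\cite{fukasawa} and Gobet and Landon~\cite{gobet} found asymptotically optimal rebalancing times for hedging, and our matrix equation (\ref{eq:P}) appears in~\cite{gobet} as well. Altarovici~\emph{et~al.}~\cite{altarovici} expanded the value of an investment problem with small fixed transaction costs, and Cai~\emph{et~al.}~\cite{cai} derived asymptotic lower bounds for tracking an It\^o process. In these works, a single decision maker observes the target and pays for its interventions. In our problem, the controller may follow any trajectory for free between packets, and the target is the solution of a partially observed control problem that none of the decision makers can evaluate in real time.

\subsection{Overview and Outline}
We work with control-affine diffusions with smooth bounded coefficients, independent sensor noises, a quadratic input cost, a large input bound, and an ideal broadcast channel. We first show that every optimal input under free communication has the form $du_t = a_t \, dt + \sum_i K^i_t \, dy^i_t$, where $y^i$ is the output of sensor $i$. We then prove that, if each packet costs $\theta$, the globally optimal loss is
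\begin{align*}
J^\circ + 2 \Sigma \sqrt{\theta} + o(\sqrt{\theta}),
\end{align*}
where $J^\circ$ is the optimal cost under free communication and $\Sigma$ is computed from the gains $K^i_t$. Decentralized triggers based on the value of information attain this loss. We also obtain the corresponding constant for prescheduled transmissions, which extends the factor of three in~\cite{astrom} to nonlinear output feedback. To our knowledge, matching bounds of this kind were not known for nonlinear partially observed control, even with one sensor. Our results are asymptotic and require bounded coefficients. They therefore do not contain the theorem of~\cite{global}, and they do not use it.

The converse avoids dynamic programming for the nonlinear problem. Given any policy, we add to its input a rapidly oscillating correction built from the controller's own estimation error. The correction barely moves the state but lowers the cost by a computable amount, and the corrected input cannot do better than $J^\circ$. This reduces the problem to one about Brownian motions, which we solve by rearrangement.

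We formulate the problem in Section~\ref{sec2}, state and prove the main results in Section~\ref{sec3}, and conclude in Section~\ref{sec4}. The supporting lemmas are proved in the Appendix.

\subsection{Preliminaries}
The Euclidean and Frobenius norms are denoted by $|\cdot|$, and $|x|_\Gamma^2 := x^T \Gamma x$. We write $s^+ := \max\{s,0\}$ and $s \wedge t := \min\{s,t\}$. The projection onto the centered ball of radius $b$ is denoted by $\sat_b$. For a process $e$ on $[0,T]$, we use the norms
\begin{align*}
\|e\|_p := \Big\| \big( \textstyle\int_0^T |e_t|^2 dt \big)^{1/2} \Big\|_{L^p}, \qquad
\|e\|_{\mathrm{w}} := \Big\| \sup_{t \leq T} \big| \textstyle\int_0^t e_s \, ds \big| \Big\|_{L^4}.
\end{align*}
The second norm is at most $\sqrt{T} \|e\|_4$, and is much smaller if $e$ oscillates rapidly. Filtrations satisfy the usual conditions, and the constant $C$ may change from line to line.

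\begin{definition}[Asymptotically globally optimal solutions]
Let $\Phi_\theta$ be a loss function with infimum $\Phi^\star_\theta$ over all admissible policy profiles. A family of profiles indexed by $\theta$ is asymptotically globally optimal if its loss is $\Phi^\star_\theta + o(\sqrt{\theta})$ as $\theta \to 0$.
\end{definition}

\section{Rate-Regulation Tradeoff}\label{sec2}
Consider a process observed by $n$ sensors, with state and output equations
\begin{align}
dx_t &= \big( f(x_t) + B(x_t) u_t \big) dt + \sigma(x_t) \, dw_t, \label{eq:sys}\\[1\jot]
dy^i_t &= h^i(x_t) \, dt + dv^i_t, \qquad i = 1, \dots, n, \label{eq:out}
\end{align}
for $t \in [0,T]$ with $y^i_0 = 0$, where $x_t \in \mathbb{R}^d$, $u_t \in \mathbb{R}^m$, and $y^i_t \in \mathbb{R}^{p_i}$. The initial state $x_0$ has an arbitrary distribution, $w, v^1, \dots, v^n$ are standard Brownian motions, and all of these are mutually independent. We write $y$, $h$, and $v$ for the stacked vectors. The regulation cost is
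\begin{align}\label{eq:J}
J := \E^u \Big[ \textstyle\int_0^T \big( q(x_t) + |u_t - \phi(x_t)|_\Lambda^2 \big) dt + g(x_T) \Big],
\end{align}
where $\Lambda \succ 0$, and the input is subject to $|u_t|_\Lambda \leq \bar{u}$. The choice $\phi = 0$ gives the usual regulator, and the choice $B = 0$ gives remote estimation of $\phi(x_t)$.

\begin{assumption}\label{ass}
The functions $f, B, \sigma, h, \phi, q, g$ are twice continuously differentiable, and are bounded together with their first and second derivatives. The input bound satisfies $\bar{u} > \bar{u}_0$, where $\bar{u}_0$ is the finite constant of Lemma~\ref{lem:structure}, which depends only on these functions, $\Lambda$, and $T$.
\end{assumption}

The matrix $\sigma$ may be singular. We interpret (\ref{eq:sys})--(\ref{eq:J}) through a reference measure, as in~\cite{fleming}. An \emph{admissible input} consists of a probability space with measure $\ProbM$ and filtration $(\mathcal{G}_t)$, a $(\mathcal{G}_t)$-Brownian motion $y$, and a progressively measurable process $u$ with $|u_t|_\Lambda \leq \bar{u}$. We adjoin an independent pair $(x_0,w)$, denote the enlarged filtration by $(\mathcal{F}_t)$, solve (\ref{eq:sys}), and set
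\begin{align*}
Z_t = Z^u_t := \exp \Big( \textstyle\int_0^t h(x_s)^T dy_s - \frac{1}{2} \int_0^t |h(x_s)|^2 ds \Big), \qquad \bar{Z}_t := \E[Z_t | \mathcal{G}_t].
\end{align*}
Equation (\ref{eq:out}) then holds under the physical measure $\ProbM^u := Z_T \ProbM$, whose expectation is $\E^u$. The symbol $\E$ and all norms refer to $\ProbM$. The cost $J = J(u)$ depends only on the law of $(y,u)$. We denote its infimum over admissible inputs by $J^\circ$, and call an input \emph{optimal} if it attains $J^\circ$. The filtration $(\mathcal{G}_t)$ may be larger than the filtration $(\mathcal{Y}_t)$ of $y$, which allows for randomization.

Each sensor has an event trigger, and packets are broadcast without loss or delay. All decision makers share a random seed that is independent of the noises and of $x_0$. The \emph{public record} $\Pi_t$ lists the times, senders, and contents of the packets sent up to time $t$. A triggering policy $\pi$ operates in rounds. Initially and after each round, trigger $i$ uses the seed and the record to select a stopping time $\tau^i$ of its own output $y^i$, no earlier than the current time. It also selects a content that depends on $y^i$ up to $\tau^i$ and lies in an arbitrary standard Borel space. The next round occurs at $\min_i \tau^i$, when the triggers attaining the minimum transmit. A control policy $\mu$ specifies $u_t$, within the input bound, as a function of $t$, the seed, and $\Pi_t$. A profile $(\pi,\mu)$ is admissible if all these maps are jointly Borel measurable and the number $N$ of packets in $[0,T]$ is almost surely finite.

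With $R(\pi,\mu) := \E^u[N]$ and a packet price $\theta > 0$, the soft-constraint and hard-constraint versions of the tradeoff are
\begin{align}
\Phi^\star_\theta &:= \inf_{\pi,\mu} \Phi_\theta(\pi,\mu), \qquad \Phi_\theta(\pi,\mu) := J(\pi,\mu) + \theta R(\pi,\mu), \label{eq:soft}\\[1\jot]
D(R) &:= \inf \big\{ J(\pi,\mu) - J^\circ : R(\pi,\mu) \leq R \big\}. \label{eq:hard}
\end{align}

\begin{remark}
No structure is imposed on the policies. The triggers may be asymmetric and may respond to one another. The controller may draw inferences from silence, probe the process, or steer it toward regions where fewer packets are needed.
\end{remark}

\section{Asymptotic Global Optimality Analysis of\\the Value of Information}\label{sec3}
By Lemmas~\ref{lem:structure} and~\ref{lem:compact} in the Appendix, optimal inputs exist, and each has the form
\begin{align}\label{eq:ito}
u_t = u_0 + \textstyle\int_0^t a_s \, ds + \sum_{i=1}^n \int_0^t K^i_s \, dy^i_s .
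\end{align}
We call $K = (K^1, \dots, K^n)$ its \emph{gain}. For $\Gamma \succeq 0$, let $P(\Gamma)$ be the solution $P \succeq 0$ of
\begin{align}\label{eq:P}
4 P^2 + 2 \tr(P) P = \Gamma .
\end{align}
Given $s = \tr P$, this equation is equivalent to $P = \frac{1}{4}((s^2 I + 4 \Gamma)^{1/2} - sI)$. The trace of the right-hand side is nonincreasing in $s$, so the solution exists, is unique, and is continuous in $\Gamma$. Moreover, $2 (\tr P)^2 \leq \tr \Gamma$.

\begin{definition}[Tradeoff constant]
The tradeoff constant is
\begin{align}\label{eq:Sigma}
\Sigma := \min_{u \ \mathrm{optimal}} \ \E^u \Big[ \textstyle\sum_{i=1}^n \int_0^T \tr P \big( (K^i_t)^T \Lambda K^i_t \big) \, dt \Big].
\end{align}
\end{definition}

The minimum is attained, by Lemma~\ref{lem:compact} and Fatou's lemma. We fix a minimizer $u^\circ$ with gain $K$. For $\lambda > 0$ and $\theta < 1$, let $\Delta := \lambda \sqrt{\theta}$, $t_k := k \Delta \wedge T$, and $L := \log(1/\theta)$. On the window $[t_k, t_{k+1})$, we freeze the gain at
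\begin{align}\label{eq:frozen}
\bar{K}_k := \Lambda^{-1/2} \sat_L \Big( \textstyle\frac{1}{\Delta} \int_{t_{k-1}}^{t_k} \Lambda^{1/2} K_s \, ds \Big), \qquad P^i_k := P\big( (\bar{K}^i_k)^T \Lambda \bar{K}^i_k \big),
\end{align}
with $\bar{K}_0 := 0$.

\begin{definition}[Value of information]
Let $\tau^i(t)$ be the time of the last packet of sensor $i$ up to time $t$, or zero if there is none, and let $\epsilon^i_t := y^i_t - y^i_{\tau^i(t)}$. The value of information of sensor $i$ at time $t \in (t_k,t_{k+1})$ is
\begin{align}\label{eq:voi}
\voi^i_t := - \Big( \big( \sqrt{\theta} - (\epsilon^i_{t-})^T P^i_k \, \epsilon^i_{t-} \big)^+ \Big)^2 .
\end{align}
\end{definition}

The quantity $\voi^i_t + \theta$ is the reduction in cost-to-go obtained by resetting $\epsilon^i$ in the problem with frozen gain. Thus, as in~\cite{voi, global}, $\voi^i_t$ is the benefit of a packet minus its price.

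We define the profile $(\pi^\lambda_\theta, \mu^\lambda_\theta)$ as follows. At each synchronization time $t_k \in (0,T)$, every sensor transmits its output over the preceding window, and all decision makers compute $u^\circ_{t_k}$ and $\bar{K}_k$. Within the window, sensor $i$ transmits $y^i_t$ whenever $\voi^i_t \geq 0$, and the controller applies
\begin{align}\label{eq:control}
u_t = u^\circ_{t_k} + \textstyle\sum_{i=1}^n \bar{K}^i_k \big( y^i_{\tau^i(t)} - y^i_{t_k} \big),
\end{align}
scaled down to the input bound if necessary. If $u^\circ$ is not adapted to $(\mathcal{Y}_t)$, the pair $(u^\circ_{t_k}, \bar{K}_k)$ is drawn, using the seed, from its conditional law given $\mathcal{Y}_{t_k}$ and the earlier pairs. This reproduces the joint law of $y$ and all the pairs, because the increments of $y$ after $t_k$ are independent of $\mathcal{G}_{t_k}$.

\begin{theorem}\label{thm:1}
Under Assumption~\ref{ass}, the rate-regulation tradeoff satisfies
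\begin{align}\label{eq:main}
\lim_{\theta \to 0} \frac{\Phi^\star_\theta - J^\circ}{\sqrt{\theta}} = 2 \Sigma, \qquad \lim_{R \to \infty} R \, D(R) = \Sigma^2 .
\end{align}
Moreover, for every $\lambda > 0$,
\begin{align}\label{eq:achieve}
\limsup_{\theta \to 0} \frac{\Phi_\theta(\pi^\lambda_\theta, \mu^\lambda_\theta) - J^\circ}{\sqrt{\theta}} \leq 2 \Sigma + \frac{nT}{\lambda}.
\end{align}
In particular, these profiles are asymptotically globally optimal if $\lambda \to \infty$ sufficiently slowly as $\theta \to 0$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:1} is a separation principle between communication and control. The controller is designed for free communication, including any probing, and the network serves only to break ties through (\ref{eq:Sigma}). The input (\ref{eq:control}) is constant between packets, so inference from silence is unnecessary at this order. Within a window, trigger $i$ needs only its own output and the matrix $P^i_k$. Its threshold is in general not a level set of the instantaneous loss $|\bar{K}^i_k \epsilon^i_t|_\Lambda^2$. If some optimal input has zero gain, then $\Sigma = 0$ and the theorem says only that $D(R) = o(1/R)$.
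\end{remark}

\begin{remark}
If $\Gamma$ has rank at most one, then $\tr P(\Gamma) = (\tr \Gamma / 6)^{1/2}$. For example, take $B = 0$, $m = 1$, and $\Lambda = 1$. The optimal input is the nonlinear filter $\E^u[\phi(x_t) | \mathcal{Y}_t]$, and the Kushner--Stratonovich equation gives
\begin{align*}
\Sigma = \textstyle\frac{1}{\sqrt{6}} \sum_{i=1}^n \E^u \int_0^T \big| \Cov^u [ \phi(x_t), h^i(x_t) \, | \, \mathcal{Y}_t ] \big| \, dt .
\end{align*}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We first collect estimates for a frozen gain, and use them to prove (\ref{eq:achieve}). Then, we bound the excess regulation cost of a nearly optimal profile from below by an estimation error. Afterwards, we add the cost of the packets to obtain the converse. Finally, we treat the hard constraint. Replacing $u$ by $\Lambda^{1/2} u$, we assume that $\Lambda = I$, here and in the Appendix. The parameter $\lambda$ is fixed while $\theta \to 0$, so $o(\Delta) = o(\sqrt{\theta})$.

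In the first step, consider an admissible input and the process $\hat{u}$ associated with it in Lemma~\ref{lem:expansion}, and suppose that $d\hat{u} = a \, dt + K dy$. Define $\bar{K}_k$ from $K$ by (\ref{eq:frozen}). For $t \in [t_k,t_{k+1})$, write $\bar{K}_t := \bar{K}_k$, $\underline{Z}_t := \bar{Z}_{t_k}$, and
\begin{align*}
r_t := \hat{u}_t - \hat{u}_{t_k} - \bar{K}_k (y_t - y_{t_k}) = \textstyle\int_{t_k}^t a_s \, ds + \int_{t_k}^t (K_s - \bar{K}_s) \, dy_s .
\end{align*}
For each offset $s \in [0,\Delta]$, the stochastic integrals over the intervals $[t_k, (t_k + s) \wedge T]$ are martingale differences. Applying Burkholder's inequality to the sum of their squares and integrating over $s$, we obtain
\begin{align}\label{eq:res}
\|r\|_p \leq C \Delta \|a\|_p + C \sqrt{\Delta} \, \|K - \bar{K}\|_p, \qquad p \in \{2,4\}.
\end{align}
The same bound holds with all processes restricted to a union of windows.

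Next, let $\epsilon$ be a $(\mathcal{G}_t)$-progressive process such that, on each window, $\E[\epsilon_t | \mathcal{G}_{t_k}] = 0$ and $\E[|\epsilon_t|^p | \mathcal{G}_{t_k}] \leq C_p \Delta^{p/2}$ for all $p \geq 2$. Then $\eta := \bar{K} \epsilon$ satisfies
\begin{align}\label{eq:eta}
\|\eta\|_2 + \|\underline{Z} \eta\|_2 \leq C \sqrt{\Delta}, \qquad \|(\bar{Z} - \underline{Z}) \eta\|_2 \leq C \Delta, \qquad \|\eta\|_{\mathrm{w}} \leq C L \Delta .
\end{align}
The first two bounds follow by conditioning on $\mathcal{G}_{t_k}$, since $\int |\bar{K}|^2 dt \leq \int |K|^2 dt$ and the conditional $L^4$ norm of $\bar{Z}_t / \bar{Z}_{t_k} - 1$ is at most $C\sqrt{\Delta}$. For the third, the integrals of $\eta$ over the windows are $O(1/\Delta)$ martingale differences, and the integral of $|\eta|$ over each window has $L^4$ norm at most $C L \Delta^{3/2}$. Burkholder's inequality gives the bound. Finally, every $L^p$ norm of $\eta_t$ is $O(L \theta^{1/4})$. Hence, for each fixed $b > 0$,
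\begin{align}\label{eq:clip}
\| \eta \mathds{1}_{|\eta| > b} \|_4 = O(\theta).
\end{align}

In the second step, we prove (\ref{eq:achieve}). We work on the space of $u^\circ$, to which $Z$ and $\bar{Z}$ refer. By Lemma~\ref{lem:structure}, we have $\hat{u} = u^\circ$ and $|u^\circ| \leq \bar{u}_0 < \bar{u}$. Pathwise $\bar{K} \to K$ in $L^2(0,T)$, so dominated convergence and (\ref{eq:res}) give $\|r\|_4 = o(\sqrt{\Delta})$.

Given $\mathcal{G}_{t_k}$, the mismatches $\epsilon^1, \dots, \epsilon^n$ on window $k$ are independent and symmetric in law, and $|\epsilon^i_t|$ is at most the oscillation of $y^i$ on the window. The first step therefore applies to $\epsilon$, and also to $y_t - y_{t_k} - \epsilon_t$. Let $u$ be the applied input and $e := u - u^\circ$. By (\ref{eq:control}) and (\ref{eq:clip}), we have $\|e + \eta + r\|_4 = O(\theta)$. Consequently, $\|e\|_2 = O(\sqrt{\Delta})$ and $\|e\|_{\mathrm{w}} = o(\sqrt{\Delta})$. The linear term in the expansion (\ref{eq:expansion}) vanishes at $u^\circ$, and so
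\begin{equation}\label{eq:upperJ}
\begin{aligned}
J(u) - J^\circ &= \E \textstyle\int_0^T \underline{Z}_t |\eta_t|^2 dt + o(\Delta)\\[1\jot]
&= \textstyle\sum_{i,k} \E \Big[ \bar{Z}_{t_k} \int_{t_k}^{t_{k+1}} |\bar{K}^i_k \epsilon^i_t|^2 dt \Big] + o(\Delta).
\end{aligned}
\end{equation}

Let $N^i_k$ be the number of packets of sensor $i$ in $(t_k,t_{k+1})$, and set $\kappa^i_k := 2 \sqrt{\theta} \tr P^i_k$, so that $\kappa^i_k \leq 2 L \sqrt{\theta}$. Apply It\^o's formula to $\psi(\epsilon^i_t)$, where $\psi$ is the function in (\ref{eq:psi}) with $P = P^i_k$. This process starts at its maximum $\theta$, has drift $|\bar{K}^i_k \epsilon^i_t|^2 - \kappa^i_k$, and jumps from $0$ to $\theta$ at each packet. It follows that
\begin{align}\label{eq:cellupper}
\E \Big[ \textstyle\int_{t_k}^{t_{k+1}} |\bar{K}^i_k \epsilon^i_t|^2 dt + \theta N^i_k \, \Big| \, \mathcal{G}_{t_k} \Big] \leq \kappa^i_k (t_{k+1} - t_k).
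\end{align}
In particular, the conditional mean $\nu$ of $N^i_k$ is at most $2 \lambda L$. Since $N^i_k$ is conditionally a renewal count, its conditional second moment is at most $\nu + 2\nu^2$. Together with $\|Z^u_T - Z_T\|_{L^2} \leq C \|e\|_{\mathrm{w}}$ from Lemma~\ref{lem:expansion}, this yields
\begin{align*}
\E^u[N^i_k] = \E[\bar{Z}_{t_{k+1}} N^i_k] + O(L \sqrt{\Delta}) = \E[\bar{Z}_{t_k} N^i_k] + O(L \sqrt{\Delta}),
\end{align*}
uniformly in $k$. There are at most $nT/\Delta$ synchronization packets. Combining these estimates, we find
\begin{align*}
\Phi_\theta(\pi^\lambda_\theta, \mu^\lambda_\theta) - J^\circ \leq 2 \sqrt{\theta} \, \E \Big[ Z_T \textstyle\sum_{i,k} (t_{k+1} - t_k) \tr P^i_k \Big] + \frac{nT}{\lambda} \sqrt{\theta} + o(\sqrt{\theta}).
\end{align*}
The expectation tends to $\Sigma$, because $\|\bar{K} - K\|_4 \to 0$, the map $P(\cdot)$ is continuous, and $\tr P^i_k \leq |\bar{K}_k|$. This proves (\ref{eq:achieve}).

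In the third step, take a sequence $\theta \to 0$ along which $(\Phi^\star_\theta - J^\circ)/\sqrt{\theta}$ tends to its lower limit, and profiles whose loss is at most $\Phi^\star_\theta + \theta$. The loss is an average over the seed, so we may fix the seed and take $\mathcal{G}_t = \mathcal{Y}_t$. The symbols $u, \hat{u}, K, \bar{K}, P^i_k, \kappa^i_k, Z, N^i_k$ now refer to these profiles. By the martingale representation theorem, $d\hat{u} = a \, dt + K dy$. By the second step, $J(u) - J^\circ$ and $\theta R$ are both $O(\sqrt{\theta})$.

We pass to the subsequence of Lemma~\ref{lem:compact}, fix $0 < s < s' < T$, and from now on use only the windows contained in $[s,s']$. Averaging and saturation are contractions in $L^2$, and they converge to the identity on the limiting gain. Lemma~\ref{lem:compact} therefore shows that $\|K - \bar{K}\|_2 \to 0$ on these windows. Thus, on these windows,
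\begin{align}\label{eq:small}
\|r\|_2 = o(\sqrt{\Delta}), \qquad \|u - \hat{u}\|_2 = o(1).
\end{align}

For $t \in [t_k,t_{k+1})$, let $\mathcal{C}_t$ be generated by $\mathcal{Y}_{t_k}$ and $\Pi_t$, and define
\begin{align*}
\eta_t := \bar{K}_k \big( y_t - \E[y_t | \mathcal{C}_t] \big),
\end{align*}
with $\eta := 0$ outside the chosen windows. The estimates (\ref{eq:eta}) and (\ref{eq:clip}) apply. The input $u + \sat_1(\eta)$ is admissible for the bound $\bar{u} + 1$, and by Lemma~\ref{lem:compact} this larger bound gives the same $J^\circ$. Hence, (\ref{eq:expansion}) implies
\begin{align}\label{eq:test}
J^\circ \leq J(u) + \E \textstyle\int_0^T \bar{Z}_t \big( |\eta_t|^2 + 2 \eta_t^T (u_t - \hat{u}_t) \big) dt + o(\Delta).
\end{align}
Replacing $\bar{Z}$ by $\underline{Z}$ changes the right-hand side by at most $C \Delta (\|\eta\|_2 + \|u - \hat{u}\|_2) = o(\Delta)$. Now write
\begin{align*}
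u_t - \hat{u}_t = \Big( u_t - \hat{u}_{t_k} - \bar{K}_k \big( \E[y_t | \mathcal{C}_t] - y_{t_k} \big) \Big) - \eta_t - r_t .
\end{align*}
The first term and $\underline{Z}_t$ are $\mathcal{C}_t$-measurable, while $\E[\eta_t | \mathcal{C}_t] = 0$, so this term contributes nothing to (\ref{eq:test}). The last term contributes at most $2 \|\underline{Z} \eta\|_2 \|r\|_2 = o(\Delta)$. We conclude that
\begin{align}\label{eq:lowerJ}
J(u) - J^\circ \geq \textstyle\sum_k \E \Big[ \bar{Z}_{t_k} \int_{t_k}^{t_{k+1}} |\eta_t|^2 dt \Big] - o(\sqrt{\theta}).
\end{align}

In the fourth step, we add the cost of the packets. Let $\bar{N} := \lceil \theta^{-1/8} \rceil$. Since $\bar{N} \E |\bar{Z}_{t_{k+1}} - \bar{Z}_{t_k}| \to 0$ uniformly in $k$, we have
\begin{align}\label{eq:lowerR}
\theta R \geq \theta \textstyle\sum_{i,k} \E \big[ \bar{Z}_{t_k} (N^i_k \wedge \bar{N}) \big] - o(\sqrt{\theta}).
\end{align}
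Apply Lemma~\ref{lem:team} on each window, multiply by $\bar{Z}_{t_k}$, and take expectations. The coefficient of $N^i_k \wedge \bar{N}$ in that lemma is at most $\theta (1 + 2 \lambda L / \bar{N}) = \theta (1 + o(1))$. Using (\ref{eq:lowerJ}), (\ref{eq:lowerR}), and $\theta R = O(\sqrt{\theta})$, we get
\begin{align*}
J(u) - J^\circ + \theta R \geq 2 \sqrt{\theta} \, \E \Big[ Z_T \textstyle\sum_{i,k} \Delta \tr P^i_k \Big] - \frac{nT}{\lambda} \sqrt{\theta} - o(\sqrt{\theta}).
\end{align*}
By Lemma~\ref{lem:compact} and Fatou's lemma, the lower limit of the expectation is at least the functional in (\ref{eq:Sigma}), evaluated at the limiting optimal input and restricted to $[s,s']$. The subsequence does not depend on $s$, $s'$, or $\lambda$. Letting $s \to 0$, $s' \to T$, and $\lambda \to \infty$ gives the lower bound $2\Sigma$. With (\ref{eq:achieve}), this proves the first limit in (\ref{eq:main}), and a diagonal choice of $\lambda$ gives asymptotic global optimality.

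In the final step, note that $D$ is finite and nonincreasing, and is convex because the seed can mix any two profiles. Therefore, for $R > 0$,
\begin{align*}
D(R) = \textstyle\sup_{\theta > 0} \big\{ \Phi^\star_\theta - J^\circ - \theta R \big\}.
\end{align*}
If $\Sigma > 0$, the choice $\theta = \Sigma^2 / R^2$ gives $\liminf R D(R) \geq \Sigma^2$, and if $\Sigma = 0$ this is trivial. Conversely, for each $\varepsilon > 0$ there is $\theta_0$ such that $\Phi^\star_\theta - J^\circ \leq 2 (\Sigma + \varepsilon) \sqrt{\theta}$ for $\theta \leq \theta_0$. Since $\Phi^\star_\theta$ is bounded, the values $\theta > \theta_0$ are irrelevant for large $R$. Thus $D(R) \leq (\Sigma + \varepsilon)^2 / R$ for large $R$, and the proof is complete.
\end{proof}

We now ask how much of this performance is due to the use of realized observations in the timing of packets. We call a triggering policy \emph{prescheduled} if, in every round, the times $\tau^i$ depend only on the seed and the public record. This class contains periodic and variance-based policies, as well as self-triggering and adaptive polling by the controller. Let $D_{\mathrm{s}}(R)$ be defined as in (\ref{eq:hard}) with $\pi$ prescheduled and $\mu$ arbitrary.

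\begin{theorem}\label{thm:2}
Under Assumption~\ref{ass}, we have $R \, D_{\mathrm{s}}(R) \to \Sigma_{\mathrm{s}}^2$ as $R \to \infty$, where
\begin{align*}
\Sigma_{\mathrm{s}} := \min_{u \ \mathrm{optimal}} \ \textstyle\frac{1}{\sqrt{2}} \E^u \Big[ \sum_{i=1}^n \int_0^T |\Lambda^{1/2} K^i_t| \, dt \Big].
\end{align*}
If $\Sigma > 0$ and $\varrho := \max_i (m \wedge p_i)$, then
\begin{align}\label{eq:three}
1 + \frac{2}{\varrho} \leq \lim_{R \to \infty} \frac{D_{\mathrm{s}}(R)}{D(R)} \leq 3 .
\end{align}
In particular, this limit equals $3$ if the input is scalar or all sensors are scalar.
\end{theorem}

\begin{proof}
We repeat the proof of Theorem~\ref{thm:1} with $\kappa^i_k := \sqrt{2\theta} \, |\bar{K}^i_k|$, starting from an input that attains $\Sigma_{\mathrm{s}}$. Only the two bounds on a single window change.

In the second step, let sensor $i$ transmit within window $k$ with period $\sqrt{2\theta} / |\bar{K}^i_k|$, and not at all if $\bar{K}^i_k = 0$. This policy is prescheduled, and its mismatches are again conditionally independent and symmetric. A full period and its packet cost $2\theta$, which is $\kappa^i_k$ times the length of the period. An incomplete period of length $b$ costs $|\bar{K}^i_k|^2 b^2 / 2 \leq \kappa^i_k b$. Hence, (\ref{eq:cellupper}) holds. In the fourth step, we use the prescheduled case of Lemma~\ref{lem:team}. This proves the first claim.

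Taking the trace in (\ref{eq:P}) gives $\frac{1}{2} \tr \Gamma = (\tr P)^2 + 2 \tr (P^2)$. For $\Gamma = (K^i_t)^T \Lambda K^i_t$, the rank of $P$ is at most $\varrho$, so $(\tr P)^2 / \varrho \leq \tr (P^2) \leq (\tr P)^2$. Therefore, $(1 + 2/\varrho) \Sigma^2 \leq \Sigma_{\mathrm{s}}^2 \leq 3 \Sigma^2$, which is (\ref{eq:three}).
\end{proof}

\section{Conclusion}\label{sec4}
We obtained the leading term of the rate-regulation tradeoff for partially observed control-affine diffusions with smooth bounded coefficients and independent sensors on an ideal broadcast channel. At this order, joint design and signaling through silence bring no improvement over emulation with decentralized triggers based on the value of information. The result presupposes a solution of the control problem under free communication, and gives no rate for the remainder. It does not cover unbounded coefficients, and hence not the linear-quadratic model itself. Two further cases remain open: correlated sensor noises, for which Lemma~\ref{lem:team} is unavailable, and the order of $D(R)$ when $\Sigma = 0$.

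\section*{Appendix}
The first three lemmas concern control under free communication. Recall that $\Lambda = I$. The process $\hat{u}$ below is the unconstrained minimizer of the conditional Hamiltonian in the stochastic maximum principle~\cite{bensoussan}. What matters for us is that the remainder involves the weak norm.

\begin{lemma}\label{lem:expansion}
Fix any input bound. For every admissible input $u$, we have $d\bar{Z} = \bar{Z} \bar{h}^T dy$ with $|\bar{h}| \leq \sup |h|$, and there is a $(\mathcal{G}_t)$-adapted process $\hat{u}_t = \hat{u}_0 + \int_0^t a_s ds + M_t$, where $M$ is a martingale with $M_0 = 0$, such that the following hold.
\begin{enumerate}[(i)]
\item With $K := d\langle M, y \rangle / dt$, the norms $\|\hat{u}_0\|_{L^p}$, $\|a\|_p$, $\|M_T\|_{L^p}$, and $\|K\|_p$ are at most $C_p$ for every $p \geq 2$.
\item If $u + e$ is admissible on the same filtered space, then $\|Z^{u+e}_T - Z^u_T\|_{L^2} \leq C \|e\|_{\mathrm{w}}$ and
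\begin{equation}\label{eq:expansion}
\Big| J(u+e) - J(u) - \E \textstyle\int_0^T \bar{Z}_t \big( |e_t|^2 + 2 e_t^T (u_t - \hat{u}_t) \big) dt \Big| \leq C \|e\|_2 \|e\|_{\mathrm{w}} .
\end{equation}
\item If $J(u^j) \to J^\circ$, then $\|u^j - \sat_{\bar{u}}(\hat{u}^j)\|_2 \to 0$.
\end{enumerate}
The constants depend neither on the input nor on the filtered space.
\end{lemma}

\begin{proof}
For an $\mathcal{F}_t$-measurable variable, conditioning on $\mathcal{G}_t$ amounts to integrating out $(x_0,w)$. Applied to $dZ = Z h^T dy$, this gives the equation for $\bar{Z}$. The suprema of $Z$, $\bar{Z}$, and $1/\bar{Z}$ thus have bounded moments of all orders.

Let $X := (x, \ell)$ with $\ell := \log Z$, and let $\beta := (w,y)$. Then
\begin{align*}
dX = \big( F(X) + G(X) u \big) dt + S(X) \, d\beta,
\end{align*}
where $F$, $G$, $S$ and their first two derivatives are bounded. Moreover,
\begin{align*}
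J(u) = \E \big[ \textstyle\int_0^T c(X_t,u_t) \, dt + \bar{c}(X_T) \big], \quad c := e^{\ell} (q + |u - \phi|^2), \quad \bar{c} := e^{\ell} g.
\end{align*}
Let $Y_t$ be the fundamental matrix of the equation for $X$, linearized along $(X,u)$. Both $Y$ and $Y^{-1}$ solve linear equations with bounded coefficients. With gradients taken in $X$, define $\hat{u}_t := \E[\chi_t | \mathcal{G}_t]$, where
\begin{align}\label{eq:chi}
\chi_t := \frac{Z_t \phi(x_t)}{\bar{Z}_t} - \frac{(Y_t^{-1} G(X_t))^T}{2 \bar{Z}_t} \Big( \int_t^T Y_s^T \nabla c(X_s,u_s) \, ds + Y_T^T \nabla \bar{c}(X_T) \Big).
\end{align}
Writing $\int_t^T = \int_0^T - \int_0^t$, we see that
\begin{align}\label{eq:split}
\chi_t = \Psi_t \, \Xi + \Upsilon_t,
\end{align}
where $\Xi$ is $\mathcal{F}_T$-measurable, and $\Psi$ and $\Upsilon$ are It\^o processes driven by $\beta$. The variable $\Xi$, and the suprema of $\Psi$, $\Upsilon$, and their coefficients, have bounded moments of all orders.

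Let $\Xi_t := \E[\Xi | \mathcal{F}_t]$. By the Burkholder--Davis--Gundy inequality, $d\langle \Xi, \beta \rangle / dt$ is bounded in every norm $\|\cdot\|_p$. It\^o's product rule therefore splits $\E[\chi_t | \mathcal{F}_t] = \Psi_t \Xi_t + \Upsilon_t$ into an initial value, an absolutely continuous part, and a martingale, with the bounds in (i). Integrating out $(x_0,w)$ preserves this decomposition and these bounds. The bound on $K$ follows from $\int_0^T |K|^2 dt \leq \tr [M]_T$.

For (ii), let $X + \delta$ correspond to $u + e$, and let $\delta^* := \sup_t |\delta_t|$. The equation for $\delta$ consists of the forcing term $\int_0^t G(X_s) e_s ds$ and of integrals whose integrands are bounded by $C|\delta|$. Since $G(X)$ is an It\^o process with bounded coefficients, integration by parts bounds the $L^4$ norm of the supremum of the forcing term by $C \|e\|_{\mathrm{w}}$. Gronwall's inequality gives
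\begin{align}\label{eq:delta}
\|\delta^*\|_{L^4} \leq C \|e\|_{\mathrm{w}}, \qquad \|\delta^*\|_{L^2} \leq C \|e\|_2 .
\end{align}
The bound on $Z^{u+e}_T - Z^u_T$ follows from the first estimate.

Let $\xi_t := Y_t \int_0^t Y_s^{-1} G(X_s) e_s ds$ be the first variation. The difference $\delta - \xi$ solves the linearized equation with an additional drift bounded by $C (|\delta|^2 + |\delta| |e|)$ and an additional diffusion coefficient bounded by $C |\delta|^2$. By (\ref{eq:delta}) and H\"older's inequality, the supremum of $|\delta - \xi|$ has $L^{4/3}$ norm at most $C \|e\|_2 \|e\|_{\mathrm{w}}$. Since $e$ is bounded, Taylor's formula gives
\begin{align*}
c(X + \delta, u + e) - c(X,u) &= \nabla c^T \delta + Z \big( |e|^2 + 2 e^T (u - \phi) \big)\\[1\jot]
&\quad + O\big( (Z^u + Z^{u+e}) (|\delta|^2 + |\delta| |e|) \big),
\end{align*}
and similarly for $\bar{c}$. The weights are bounded in $L^4$. Hence, dropping the remainders and replacing $\delta$ by $\xi$ changes the expected cost by at most $C \|e\|_2 \|e\|_{\mathrm{w}}$. Exchanging the order of integration in the terms with $\xi$ and conditioning on $\mathcal{G}_t$ gives (\ref{eq:expansion}).

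For (iii), apply (\ref{eq:expansion}) with $e = \varepsilon (\sat_{\bar{u}}(\hat{u}) - u)$ and $\varepsilon \in (0,1)$. The variational inequality of the projection yields
\begin{align*}
2 \varepsilon \E \textstyle\int_0^T \bar{Z}_t |\sat_{\bar{u}}(\hat{u}_t) - u_t|^2 dt \leq J(u) - J^\circ + C \varepsilon^2 .
\end{align*}
The claim follows because $\varepsilon$ is arbitrary, the inputs are bounded, and $1/\bar{Z}$ has bounded moments.
\end{proof}

The next lemma shows that an optimal input fluctuates only in response to the observations, even when it is randomized or not unique. The change of measure in its proof is the device by which Jacod and Yor~\cite{jacod} relate extremality to martingale representation.

\begin{lemma}\label{lem:structure}
There is a finite $\bar{u}_0$, independent of $\bar{u}$, such that if $\bar{u} > \bar{u}_0$, then every optimal input satisfies $u = \hat{u}$ almost everywhere, $|\hat{u}| \leq \bar{u}_0$, and $M_t = \int_0^t K_s dy_s$.
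\end{lemma}

\begin{proof}
We first bound $\hat{u}$, with constants that do not depend on $\bar{u}$. Compare $u$ with the input that switches to zero after time $t$ on a given event in $\mathcal{G}_t$. Since $q$, $g$, and $\phi$ are bounded, optimality gives $\E^u[\int_t^T |u|^2 ds \, | \, \mathcal{G}_t] \leq C_0$. By iteration, $\E^u[(\int_t^T |u|^2 ds)^k | \mathcal{G}_t] \leq k! \, C_0^k$ for all $k$. In particular, $\int_t^T |u| \, ds$ has bounded conditional exponential moments of every order.

For a unit vector $\upsilon$, let $\xi_s = (\xi^x_s, \xi^\ell_s) := Y_s Y_t^{-1} G(X_t) \upsilon$ for $s \geq t$. Since $|\nabla c| \leq C Z (1 + |u|^2)$, Bayes' formula applied to (\ref{eq:chi}) gives
\begin{align*}
|\upsilon^T \hat{u}_t| \leq C + C \E^u \Big[ \big( 1 + \textstyle\int_t^T |u_s|^2 ds \big) \sup_{s \geq t} |\xi_s| \, \Big| \, \mathcal{G}_t \Big].
\end{align*}
The component $\xi^x$ solves a linear equation driven by $w$, with drift matrix bounded by $C (1 + |u|)$ and bounded diffusion matrices. Hence, the supremum of $\exp(-C \int_t^s |u| \, dr) |\xi^x_s|$ has a bounded conditional fourth moment under $\ProbM^u$. By the exponential moments above, $\sup |\xi^x|$ has a bounded conditional second moment. The same is true of $\sup |\xi^\ell|$, because $\xi^\ell_s = \int_t^s (\partial h(x) \xi^x)^T dv$. The Cauchy--Schwarz inequality now gives $|\hat{u}_t| \leq \bar{u}_0$ for a constant $\bar{u}_0$. By Lemma~\ref{lem:expansion}(iii), $u = \sat_{\bar{u}}(\hat{u}) = \hat{u}$.

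Now let $U$ be a scalar $(\mathcal{G}_t)$-martingale with $U_0 = 0$, $|U| \leq 1/2$, and $[U,y] = 0$. Under both measures $(1 \pm U_T) \ProbM$, the process $y$ remains a Brownian motion, so $u$ remains admissible. The two costs are at least $J^\circ$ and their average is $J^\circ$. Hence, $u$ is optimal under both measures. The process $\chi$ is unaffected by this change of measure. By the first part of the proof, for almost every $t$,
\begin{align*}
\E[\chi_t | \mathcal{G}_t] = u_t = \E[(1 + U_T) \chi_t | \mathcal{G}_t] / (1 + U_t).
\end{align*}
Thus $\E[(U_T - U_t) \chi_t] = 0$, and by right continuity this holds for every $t$. Applying it to $U$ stopped at $s \geq t$, we get $\E[(U_s - U_t) \chi_t] = 0$, and therefore
\begin{align*}
\E[(U_s - U_t)(\hat{u}_s - \hat{u}_t)] = \E[(U_s - U_t) \chi_s] = \E[(U_s - U_t)(\chi_s - \chi_t)].
\end{align*}
Sum this identity over a partition of $[0,T]$ whose mesh tends to zero. The left-hand side tends to $\E[U_T M_T]$. By (\ref{eq:split}), the sums inside the expectation on the right-hand side converge in probability to $[U,\Psi]_T \, \Xi + [U,\Upsilon]_T$, which is zero because $[U,y] = [U,w] = 0$. These sums are bounded in $L^2$ by the Cauchy--Schwarz and Burkholder inequalities. It follows that $\E[U_T M_T] = 0$.

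The martingale $M^\perp := M - \int K dy$ is orthogonal to $y$, and its jumps are bounded because $\hat{u}$ is bounded. We may therefore take for $U$ a small multiple of a component of $M^\perp$, stopped when its magnitude reaches a given level. The identity $\E[U_T M_T] = 0$ then shows that this stopped component vanishes. Hence $M^\perp = 0$.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $\bar{u} > \bar{u}_0$, and let $u^j$ be admissible inputs with $J(u^j) \to J^\circ$. Along a subsequence, there are copies of $(y^j, u^j, \hat{u}^j, K^j, Z^j_T)$ on a common probability space, and an optimal input $u$ with gain $K$ on that space, such that $Z^j_T \to Z^u_T$ in probability, $\|u^j - \hat{u}^j\|_2 \to 0$, and
\begin{align*}
\E \textstyle\int_s^{s'} |K^j_t - K_t|^2 dt \to 0 \quad \text{for all } 0 < s < s' < T .
\end{align*}
In particular, optimal inputs exist, and $J^\circ$ is the same for all $\bar{u} > \bar{u}_0$.
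\end{lemma}

\begin{proof}
In this proof, superscripts index the sequence. Write $A^j := \hat{u}^j - M^j$ and $I^j_t := \int_0^t K^j_s ds$. By Lemma~\ref{lem:expansion}(i), these processes are tight in $C[0,T]$. Also, $\E \int_0^{T - \varepsilon} |\hat{u}^j_{t + \varepsilon} - \hat{u}^j_t|^2 dt \leq C \varepsilon$. Hence, $\hat{u}^j$ is bounded in mean square in the Sobolev space $H^{1/4}(0,T)$, and is tight in $L^2(0,T)$. By Lemma~\ref{lem:expansion}(iii) and Skorokhod's theorem, we may assume that
\begin{align*}
(y^j, u^j, \hat{u}^j, A^j, I^j) \to (y, u, \tilde{u}, A, I)
\end{align*}
almost surely, with $u = \sat_{\bar{u}}(\tilde{u})$. The process $y$ is a Brownian motion in the filtration generated by the limit, because independence of its increments from the past is preserved. Thus $u$ is admissible.

Adjoin a single independent pair $(x_0,w)$. Gronwall's inequality gives $x^j \to x$ uniformly in probability. The integrals $\int h(x^j)^T dy^j$ are approximated in $L^2$ by Riemann sums, uniformly in $j$, so $Z^j_T \to Z^u_T$ in probability. By uniform integrability, $J(u) = \lim J(u^j) = J^\circ$. Lemma~\ref{lem:structure} now shows that $du = a \, dt + K dy$ and $|u| \leq \bar{u}_0 < \bar{u}$. Therefore, $\tilde{u} = u$ and $\|u^j - \hat{u}^j\|_2 \to 0$. Since optimal inputs exist and are bounded by $\bar{u}_0$ for every $\bar{u} > \bar{u}_0$, the value $J^\circ$ does not depend on $\bar{u}$.

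Let $\tilde{M} := u - A$, which is continuous. Along a further subsequence, $M^j_t \to \tilde{M}_t$ in $L^2$ for almost every $t$. The martingale properties of $M^j$ and $M^j (y^j)^T - I^j$ pass to the limit at these times, and extend to all times by continuity. Consequently, $\tilde{M} - \int K dy$ is a continuous martingale of finite variation, and hence is constant in time. The same argument then applies to $I - \int K dt$, so $I_t = \int_0^t K_s ds$. It follows that $K^j \to K$ weakly in $L^2(dt \times \ProbM)$. On the other hand, for almost all $s < s'$,
\begin{align*}
\E \textstyle\int_s^{s'} |K^j_t|^2 dt \leq \E |M^j_{s'} - M^j_s|^2 \to \E |\tilde{M}_{s'} - \tilde{M}_s|^2 = \E \int_s^{s'} |K_t|^2 dt .
\end{align*}
Weak convergence together with this bound on the norms implies strong convergence on $[s,s']$, and hence on every compact subinterval of $(0,T)$.
\end{proof}

The last two lemmas concern Brownian motions. The first says that moving the estimate during a silence does not help. Its proof applies the majorization method of~\cite{hajek, lipsa} to one coordinate at a time, in the manner of Steiner symmetrization~\cite{alvino}, and then uses the quartic function of~\cite{henningsson, andren}.

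\begin{lemma}\label{lem:silence}
Let $W$ be a standard Brownian motion in $\mathbb{R}^p$, $\Gamma \succeq 0$, and $\kappa := 2 \sqrt{\theta} \tr P(\Gamma)$. For every deterministic Borel path $z$ and every bounded stopping time $\tau$,
\begin{align}\label{eq:silence}
\E \textstyle\int_0^\tau \big( \kappa - |W_t - z_t|_\Gamma^2 \big) dt \leq \theta .
\end{align}
If $\tau$ is deterministic, the same holds with $\kappa := (2 \theta \tr \Gamma)^{1/2}$.
\end{lemma}

\begin{proof}
For deterministic $\tau$, the left-hand side is at most $\kappa \tau - \tau^2 \tr \Gamma / 2$, which gives the last claim. For general $\tau$, first let $z = 0$, write $P = P(\Gamma)$, and define
\begin{align}\label{eq:psi}
\psi(x) := \big( (\sqrt{\theta} - x^T P x)^+ \big)^2 .
\end{align}
This function has a bounded Lipschitz gradient and is smooth off a null set, so It\^o's formula applies. Where $x^T P x < \sqrt{\theta}$, equation (\ref{eq:P}) gives
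\begin{align*}
\tfrac{1}{2} \tr \nabla^2 \psi(x) = 4 |P x|^2 - 2 (\sqrt{\theta} - x^T P x) \tr P = |x|_\Gamma^2 - \kappa .
\end{align*}
Elsewhere, $\psi = 0$, and the second equality shows that $|x|_\Gamma^2 \geq \kappa$. Hence, the left-hand side of (\ref{eq:silence}) is at most $\psi(0) - \E \psi(W_\tau) \leq \theta$.

To handle a general $z$, let $A^*$ be the centered interval with the same measure as a set $A \subset \mathbb{R}$. For bounded functions $V$ and $\tilde{V}$ on $\mathbb{R}$, write $V \prec \tilde{V}$ if $\tilde{V}$ is even and nonincreasing on $[0,\infty)$, and $\int_A V \leq \int_{A^*} \tilde{V}$ for every Borel set $A$ of finite measure. This relation is preserved by translating $V$, and by taking sums and mixtures of pairs. It is preserved by taking positive parts, as one sees by replacing $A$ with $A \cap \{V > 0\}$.

It is also preserved by convolution with a centered Gaussian density $\varphi$. Indeed, let $\rho := \mathds{1}_A * \varphi$, and let $\rho^*$ be its symmetric decreasing rearrangement. Applying the relation to the level sets of $\rho$ gives $\int V \rho \leq \int \tilde{V} \rho^*$. Riesz's rearrangement inequality~\cite{lieb} states that $\int_E \mathds{1}_A * \varphi \leq \int_{E^*} \mathds{1}_{A^*} * \varphi$ for every Borel set $E$ of finite measure. Thus $\rho^*$ has no more mass than $\mathds{1}_{A^*} * \varphi$ on any centered interval, and their total masses are equal. Since $\tilde{V}$ is a constant plus a mixture of indicators of centered intervals, we get $\int \tilde{V} \rho^* \leq \int \tilde{V} (\mathds{1}_{A^*} * \varphi)$. As $\tilde{V} * \varphi$ is even and nonincreasing on $[0,\infty)$, this proves $V * \varphi \prec \tilde{V} * \varphi$.

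Rotate the coordinates so that $\Gamma$ is diagonal. For $b > 0$, the reward $\omega(x) := \max\{\kappa - |x|_\Gamma^2, -b\}$ is bounded and Lipschitz, and is even and nonincreasing in the magnitude of each coordinate. Fix a time step $\varepsilon$, let $\omega_k(x) := \int_{k\varepsilon}^{(k+1)\varepsilon} \omega(x - z_t) \, dt$, and define
\begin{align*}
V_k(x) := \big( \omega_k(x) + \E V_{k+1}(x + W_\varepsilon) \big)^+,
\end{align*}
with $V_k := 0$ once $k \varepsilon$ exceeds the bound on $\tau$. These are the value functions of the discretized stopping problem. Rounding $\tau$ up to the grid shows that the left-hand side of (\ref{eq:silence}) is at most $V_0(0) + O(\sqrt{\varepsilon})$.

Let $\tilde{V}_k$ be defined in the same way with the first coordinate of $z$ set to zero. By backward induction and the properties above, $V_k(\cdot, x') \prec \tilde{V}_k(\cdot, x')$ for every value $x'$ of the other coordinates. Both functions are continuous, so shrinking $A$ to the origin gives $V_0(0) \leq \tilde{V}_0(0)$. Repeating this for each coordinate removes $z$ entirely. By the case $z = 0$, the resulting value is at most $\theta + O(\sqrt{\varepsilon})$ plus the integral of $\E (|W_t|_\Gamma^2 - \kappa - b)^+$ over a fixed bounded interval. Letting $\varepsilon \to 0$ and then $b \to \infty$ completes the proof.
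\end{proof}

The final lemma extends this bound to interacting triggers. It rests on the rectangle property of communication protocols~\cite{kushilevitz}, which we verify in continuous time.

\begin{lemma}\label{lem:team}
Consider an admissible profile with a fixed seed, and a window $[s, s + \Delta]$. Let $\mathcal{C}_t$ be generated by $\mathcal{Y}_s$ and $\Pi_t$, let $\tilde{y}_t := y_t - \E[y_t | \mathcal{C}_t]$, and let $N^i$ count the packets of sensor $i$ in $(s, s + \Delta)$. Let $K = (K^1, \dots, K^n)$ be bounded and $\mathcal{Y}_s$-measurable, and set $\kappa^i := 2 \sqrt{\theta} \tr P((K^i)^T K^i)$. Then, for every integer $\bar{N} \geq 1$,
\begin{align*}
\E \Big[ \int_s^{s + \Delta} |K \tilde{y}_t|^2 dt + \sum_{i=1}^n \Big( \theta + \frac{\kappa^i \Delta}{\bar{N}} \Big) (N^i \wedge \bar{N}) \, \Big| \, \mathcal{Y}_s \Big] \geq \sum_{i=1}^n (\kappa^i \Delta - \theta).
\end{align*}
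If the triggering policy is prescheduled, the same holds with $\kappa^i := \sqrt{2\theta} \, |K^i|$.
\end{lemma}

\begin{proof}
We choose $\E[y_t | \mathcal{C}_t]$ as a jointly Borel function of $t$, the output up to $s$, and $\Pi_t$. Throughout, we condition on $\mathcal{Y}_s$, and write $y^{-i}$ for the outputs other than $y^i$.

We first show that $y^1, \dots, y^n$ are independent given $\mathcal{C}_t$. They are independent before the record is revealed. Reveal the rounds up to time $t$ one at a time, and suppose that independence holds given the rounds revealed so far. Let $\tau' := t \wedge \min_{l \neq i} \tau^l$, and condition in addition on $y^{-i}$ and on the next round, or on its absence. If $\tau^i \leq \tau'$, the law of $y^i$ is updated by conditioning on the time and the content of its packet. Otherwise, it is updated by conditioning on the event $\{\tau^i > b\}$, evaluated at $b = \tau'$. In both cases, the updated law is a function of the new record and does not otherwise depend on $y^{-i}$. Independence is therefore preserved by each round, and martingale convergence gives the claim. It follows that $\E |K \tilde{y}_t|^2 = \sum_i \E |K^i \tilde{y}^i_t|^2$.

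Now fix $i$, and condition also on $y^{-i}$. Let $\tau_0 := s$, and let $\tau_1 \leq \tau_2 \leq \cdots$ be the times of the packets of sensor $i$ after $s$, capped at $s + \Delta$. These are stopping times of $y^i$. On $(\tau_j, \tau_{j+1})$, the record equals the one that would arise if sensor $i$ sent no further packet. That record is determined by $y^{-i}$ and by $y^i$ up to $\tau_j$. Hence, on this interval, $\E[y^i_t | \mathcal{C}_t]$ follows a path that is known at $\tau_j$. The strong Markov property and Lemma~\ref{lem:silence} give
\begin{align*}
\E \textstyle\int_{\tau_j}^{\tau_{j+1}} \big( \kappa^i - |K^i \tilde{y}^i_t|^2 \big) dt \leq \theta \ProbM(N^i \geq j).
\end{align*}
For a prescheduled policy, $\tau_{j+1}$ is also known at $\tau_j$, and the last claim of Lemma~\ref{lem:silence} applies instead. Summing over $j = 0, \dots, \bar{N}$, we obtain
\begin{align*}
\E \textstyle\int_s^{s + \Delta} |K^i \tilde{y}^i_t|^2 dt + \theta \E[N^i \wedge \bar{N}] \geq \kappa^i \Delta \big( 1 - \ProbM(N^i > \bar{N}) \big) - \theta .
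\end{align*}
Since $\ProbM(N^i > \bar{N}) \leq \E[N^i \wedge \bar{N}] / \bar{N}$, averaging over $y^{-i}$ and summing over $i$ completes the proof.
\end{proof}

\end{document}
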